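# FINITE ELEMENT ERROR ESTIMATES FOR TOTAL VARIATION MINIMIZATION WITH ROUGH OBSTACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous piecewise affine approximations of a bilaterally constrained total variation problem are studied for bounded data on polyhedral Lipschitz domains. The obstacles may be discontinuous and unrelated to the shape-regular meshes, but are assumed to be strictly separated by a Lipschitz function. For all such obstacles of bounded variation, a discretization by local quantiles is shown to converge with an explicit error bound. If the obstacles are $\beta$-Hölder continuous on finitely many polyhedral or $C^2$ pieces, the energy error and the squared $L^2$-error are of order $h^{\min\{\beta,2/3\}}$, with a logarithmic factor for $\beta=2/3$. Planar examples show that this exponent is optimal for the energy, and for the $L^2$-error if $\beta\ge2/3$.

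*Key words and phrases.* total variation, discontinuous obstacles, finite elements, one-sided approximation.

## 1. Introduction

This article concerns the approximation of the minimizer $u$ of
$$E(v):=|Dv|(\Omega)+\frac\alpha2\|v-g\|_{L^2(\Omega)}^2\quad\text{in}\quad K:=\{v\in BV(\Omega):\ \chi\le v\le\psi\text{ a.e.}\},$$
where $\Omega$ is a polyhedral Lipschitz domain and $g,\chi,\psi$ are bounded. Bartels and Milicevic [6] pose this constrained version of the ROF model [15] for obstacles in $BV(\Omega)\cap L^\infty(\Omega)$. For continuous piecewise affine approximations they prove $\|u-u_h\|^2_{L^2(\Omega)}\le ch^{1/2}$, cf. [6, Prop. 4.1]. They assume for this that the obstacles are themselves finite element functions, which excludes jumps and cusps.

Without constraints, bounds of the same order are due to Wang and Lucier [17] for finite differences; see [4, Thm. 10.7] for finite elements. A squared error of order $h$ is known for an anisotropic total variation on special meshes [7]. It also holds for Crouzeix–Raviart elements if there is a Lipschitz continuous dual solution [11], a condition which may fail [5, 8]. Caillaud and Chambolle [9] found the order $h^{2/3}$ for the energy error of isotropic finite differences at a straight diagonal edge. Obstacles call for approximation from one side, for which qualitative results are given in [10, 16]. We know of no earlier finite element rate for this problem with obstacles outside the discrete space.

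Our goal is to treat such obstacles. We assume that they are strictly separated by a Lipschitz function and measure their roughness by a modulus $\sigma$. For shape-regular meshes and obstacles discretized with a small tolerance $\tau$, Theorem 5.2 states that
$$\|u-u_h\|_{L^2(\Omega)}^2+|E(u_h)-E(u)|\le c\,h^{2/3}\int_h^\infty\sigma(r)\,r^{-5/3}\,\mathrm dr+c\tau .$$
With local quantiles as discrete obstacles, the right-hand side tends to zero whenever $\chi,\psi\in BV(\Omega)$. For obstacles that are $\beta$-Hölder continuous on polyhedral or $C^2$ pieces, it is of order $h^{\min\{\beta,2/3\}}$ if $\beta\ne2/3$. Thus for $\beta>2/3$ the $L^2$-rate $1/4$ of [6] improves to $1/3$, even if the obstacles jump across interfaces that the mesh does not resolve. The piecewise affine obstacles of [6] may touch, and a separate argument gives the rate $1/3$ for them too. Rough obstacles that touch are not covered.

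Mollification at a single length $\varepsilon$ does not give these bounds. Interpolation then costs $h^2/\varepsilon^2$ by Lemma 4.2, while a Hölder obstacle is violated by $\varepsilon^\beta$ and a discontinuous one by an amount of order one. Instead we decompose each level set of $u$ according to the variational mean curvature of Barozzi, Gonzalez and Tamanini [3]. The part with curvature $\lambda$ is enlarged and smoothed at its own length $h^{2/3}\lambda^{-1/3}$.

Section 2 collects notation and tools, and Section 3 derives properties of the minimizer. The one-sided approximation is constructed in Section 4. The error estimates are proved in Section 5, and their optimality is discussed in Section 6.

## 2. Preliminaries

**2.1. Notation.** Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded polyhedral Lipschitz domain, and $U,U'$ stand for $\mathbb R^d$ or bounded Lipschitz domains. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^2$, $L^1$, $L^\infty$, and $\vee,\wedge$ for maximum and minimum. Generic constants $c$ do not depend on $h$.

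Sets are identified up to null sets. We let $P(A;U):=|D1_A|(U)$ and $P(A):=P(A;\mathbb R^d)$. With $\operatorname{spt}A$ the support of the measure $1_A\,\mathrm dx$, we put
$$A^s:=\{x:\operatorname{dist}(x,\operatorname{spt}A)<s\},\qquad\Gamma_r(D):=\{x\in D:\operatorname{dist}(x,\partial D)<r\}.$$

We use the coarea formula, traces, and the Sobolev and Poincaré inequalities in $BV$, cf. [1, 14]. The measure $|D1_A|$ is the restriction of $\mathcal H^{d-1}$ to the points where $A$ has density $1/2$, and $P(A\cap B)\le P(A)$ for bounded sets $A$ and balls $B$. Moreover, for Lipschitz functions $0\le\phi\le1$,
$$|D(v\vee w)|(U)+|D(v\wedge w)|(U)\le|Dv|(U)+|Dw|(U),\tag{1}$$
$$|D(\phi v+(1-\phi)w)|\le\phi|Dv|+(1-\phi)|Dw|+|\nabla\phi||v-w|\,\mathrm dx.\tag{2}$$

For a bounded nondecreasing function $\varphi\ge0$ on $(0,\infty)$ we set
$$[\varphi]_h:=h^{2/3}\int_h^\infty\varphi(r)r^{-5/3}\,\mathrm dr=\int_1^\infty\varphi(ht)t^{-5/3}\,\mathrm dt.$$
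Then $[\varphi]_h\to0$ as $h\to0$ if $\varphi(0+)=0$, and
$$\varphi(h)\le[\varphi]_h,\qquad[\varphi(a\,\cdot)]_h\le a^{2/3}[\varphi]_h\quad(a\ge1).\tag{3}$$

We call a bounded Lipschitz domain *regular* if each component of its boundary is polyhedral or of class $C^2$. The following is a variant of the trace inequality with constant one [2].

**Lemma 2.1.** *Let $D$ be regular, $V=D$ or $V=\mathbb R^d\setminus\overline D$, and $r>0$. If $w\in BV(V)$ is bounded and vanishes where $\operatorname{dist}(\cdot,\partial D)\ge r$, then*
$$\int_{\partial D}|w|\le|Dw|(V)+cr\|w\|_\infty.$$

*Proof.* It suffices to consider small $r$, so that the boundary components can be treated separately. For a $C^2$ component, apply the divergence theorem to $|w|$ times a $C^1$ unit extension of the normal, and use $\|w\|_1\le cr\|w\|_\infty$.

Divide a polyhedral component into simplices $S$. Outside a set of area at most $cr$, the points of $S$ have distance greater than $4r$ from $\partial D\setminus S$. The normal segments of length $2r$ entering $V$ at these points are pairwise disjoint, and $w$ vanishes on their second halves. Integration along them proves the claim. □

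**2.2. Finite element spaces.** Let $(\mathcal T_h)$ be a shape-regular family of conforming simplicial triangulations of $\Omega$ with maximal diameters $h\le1$. The space of continuous piecewise affine functions is $\mathcal S^1(\mathcal T_h)$. Its nodal interpolation operator satisfies
$$\|v-\mathcal I_hv\|_{L^\infty(T)}+h\|\nabla(v-\mathcal I_hv)\|_{L^\infty(T)}\le ch^j\|D^jv\|_{L^\infty(T)},\qquad j=1,2,\ T\in\mathcal T_h.\tag{4}$$

**2.3. Curvature defect and cores.** For $f\in BV(U)$ and $r>0$ we define
$$\kappa_U(f,r):=\sup\big\{|Df|(U)-|Dv|(U)-r^{-1}\|f-v\|_1:\ v\in BV(U),\ v\le f\big\}.$$
This quantity is nondecreasing in $r$ and lies in $[0,|Df|(U)]$. We omit the index if $U=\mathbb R^d$, and write $\kappa_U(A,r)$ if $f=1_A$. If $f\ge0$, it suffices to consider $v\ge0$. If $f=1_A$, the coarea formula shows that indicator functions $v$ suffice.

By (1), every $v\in BV(U)$ satisfies
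$$|D(v\vee f)|(U)\le|Dv|(U)+r^{-1}\|(f-v)_+\|_1+\kappa_U(f,r).\tag{5}$$
Two applications of (5) give
$$\kappa_U(f_1\vee f_2,r)\le\kappa_U(f_1,r)+\kappa_U(f_2,r).\tag{6}$$
If $0\le\phi\le1$ is Lipschitz and $v\le f$ on $\{\phi>0\}$, then testing with $\phi v+(1-\phi)f$ and using (2) gives
$$\int_U\phi|Df|\le\int_U\phi|Dv|+\int_U\big(|\nabla\phi|+\phi/r\big)(f-v)\,\mathrm dx+\kappa_U(f,r).\tag{7}$$

**Lemma 2.2.** *Let $D\subset U\cap U'$ be regular and $0\le f\in BV(U')\cap L^\infty(U')$. Then*
$$\kappa_U(f1_D,r/3)\le\kappa_{U'}(f,r)+2|Df|(\Gamma_r(D))+cr\|f\|_\infty.$$

*Proof.* Let $0\le v\le f1_D$ and $\phi:=1\wedge(\operatorname{dist}(\cdot,D^c)/r)$. Inequality (7), and Lemma 2.1 for $(1-\phi)(f-v)$, yield
$$\int_D\phi|Df|\le\int_D\phi|Dv|+\frac2r\|f-v\|_{L^1(D)}+\kappa_{U'}(f,r),$$
$$\int_{U\cap\partial D}(f-v)\le\int_D(1-\phi)(|Df|+|Dv|)+\frac1r\|f-v\|_{L^1(D)}+cr\|f\|_\infty.$$
Add these and use $|Dv|(U)=|Dv|(D)+\int_{U\cap\partial D}v$, together with the same identity for $f1_D$. □

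A bounded set $A\subset U$ of finite perimeter with $\kappa_U(A,1/\lambda)=0$ is called a *$\lambda$-set*. For a bounded measurable set $\Sigma\subset U$ we follow [3] and minimize $P(F;U)-\lambda|F|$ among all $F\subset\Sigma$. By compactness there is a minimizer $\Sigma_\lambda$ of largest volume, which we call the *core*. It is a $\lambda$-set. By (5), its union with any $\lambda$-set contained in $\Sigma$ is again a minimizer. Hence $\Sigma_\lambda$ is the largest $\lambda$-set in $\Sigma$, and it increases with $\Sigma$ and $\lambda$.

**Lemma 2.3.** *(i) If $\Sigma$ has finite perimeter and $0<\lambda'<\lambda$, then*
$$\lambda'|\Sigma_\lambda\setminus\Sigma_{\lambda'}|\le P(\Sigma_\lambda;U)-P(\Sigma_{\lambda'};U)\le\lambda|\Sigma_\lambda\setminus\Sigma_{\lambda'}|,\qquad\lambda|\Sigma\setminus\Sigma_\lambda|\le2\kappa_U(\Sigma,2/\lambda).$$
*(ii) If $0\le f\in BV(U)$ has bounded support, then $\int_0^\infty\kappa_U(\{f>t\},r)\,\mathrm dt\le\kappa_U(f,r)$.*

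*(iii) There is $\theta_U>0$ such that $|A\cap B_t(x)|\ge\theta_Ut^d$ for all $\lambda$-sets $A$, all $x\in\operatorname{spt}A$ and $t\le1\wedge\lambda^{-1}$.*

*Proof.* (i) The first two inequalities express the minimality of the two cores. The third follows from
$$\lambda|\Sigma\setminus\Sigma_\lambda|\le P(\Sigma;U)-P(\Sigma_\lambda;U)\le\tfrac\lambda2|\Sigma\setminus\Sigma_\lambda|+\kappa_U(\Sigma,2/\lambda).$$

(ii) The supremum for $\{f>t\}$ is attained at the core $F(t):=\{f>t\}_{1/r}$, which is monotone in $t$. Test $\kappa_U(f,r)$ with $v=\int_0^\infty1_{F(t)}\,\mathrm dt$. Then use $|Dv|(U)\le\int_0^\infty P(F(t);U)\,\mathrm dt$ and the coarea formula for $f$.

(iii) This is the usual density argument. Let $V(t):=|A\cap B_t(x)|>0$. Comparison with $A\setminus B_t(x)$ gives $P(A\cap B_t(x);U)\le2V'+\lambda V$ for a.e. $t$. The Sobolev inequality yields $V^{1-1/d}\le c(V'+(1+\lambda)V)$. For $t$ below a small multiple of $1\wedge\lambda^{-1}$, absorb the last term and integrate. Monotonicity of $V$ covers the remaining $t$. □

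## 3. Model problem

Let $\alpha>0$, and let $g,\chi,\psi$ be measurable with $|g|,|\chi|,|\psi|\le M$. Except in Proposition 5.4, we assume that there are $\gamma>0$ and a Lipschitz function $m$ with
$$\chi+2\gamma\le m\le\psi-2\gamma\quad\text{a.e. in }\Omega.\tag{S}$$
Then $K\neq\emptyset$. As in [6, Sect. 3], the direct method and strong convexity give a unique minimizer $u\in K$, with $|Du|(\Omega)\le c$ and
$$\frac\alpha2\|v-u\|^2\le E(v)-E(u)\qquad(v\in K).\tag{8}$$
On functions bounded by $M$, the fidelity term is Lipschitz continuous in $L^1(\Omega)$ with constant $2\alpha M$. We use this without further mention.

The *modulus* of the obstacles is the bounded nondecreasing function
$$\sigma(r):=(r\wedge1)+\sigma_\chi(r)+\sigma_{-\psi}(r),\qquad\sigma_\chi(r):=\inf_{f\in BV(\Omega)}\big(\|\chi-f\|_\infty+\kappa_\Omega(f,r)\big).$$
Let $\omega$ be a concave modulus of continuity. A function is *piecewise $\omega$-continuous* if it has modulus $\omega$ on each of finitely many disjoint regular subdomains that cover $\Omega$ up to a null set.

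**Proposition 3.1.** *(i) If $\chi,\psi\in BV(\Omega)$, then $\sigma(0+)=0$.*

*(ii) If $\chi,\psi$ are piecewise $\omega$-continuous, then $\sigma(r)\le c(r+\omega(r))$, with $c$ depending on the pieces.*

*Proof.* It suffices to consider $\sigma_\chi$.

(i) Let $q\in C_c^1(\Omega;\mathbb R^d)$ with $|q|\le1$. If $r\|\operatorname{div}q\|_\infty\le1$, integration by parts gives $\kappa_\Omega(\chi,r)\le|D\chi|(\Omega)-\int_\Omega q\cdot D\chi$. The right-hand side is arbitrarily small for suitable $q$.

(ii) We may assume $\chi\ge0$ and $r\le1$. Let $D$ be one of the pieces, $x\in D$, and $R=C_0r$. Let $A$ be the core of $D\cap B_R(x)$ for $U=D$ and $\lambda=1/r$, and put $V(t):=|D\cap B_t(x)\setminus A|$. Comparison with $A\cup(D\cap B_t(x))$ gives
$$P(A;D\cap B_t(x))+V/r\le V'\quad\text{for a.e. }t<R.$$
Hence $V(R/2)\le e^{-C_0/2}|B_R|$. With the Sobolev inequality we also get $V^{1-1/d}\le cV'$, so $V(R/4)>0$ would imply $V(R/2)\ge R^d/c$. For large $C_0$ it follows that $A\supset D\cap B_{R/4}(x)$.

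Cover $D$ by finitely many balls $B_{R/4}(x_i)$, with cores $A_i$, and set
$$f:=\max_i\Big(\inf_{D\cap B_R(x_i)}\chi\Big)1_{A_i}.$$
Then $\chi-\omega(2R)\le f\le\chi$ in $D$, and $\kappa_D(f,r)=0$ by (6). Use (7) with a cutoff between $B_r(y)$ and $B_{2r}(y)$, and with $v$ the essential infimum of $f$ on $D\cap B_{2r}(y)$. This gives $|Df|(D\cap B_r(y))\le cr^{d-1}\omega(r)$, and therefore $|Df|(\Gamma_r(D))\le c\omega(r)$. By Lemma 2.2, $\kappa_\Omega(f1_D,r/3)\le c(r+\omega(r))$. Finally take the maximum of the functions $f1_D$ over all pieces and apply (6). □

The modulus bounds the cost of restoring the constraints.

**Lemma 3.2.** *Let $r>0$, $\tau\ge0$, and $v\in BV(\Omega)$ with $|v|\le M$. Put $d_\tau(v):=\|(\chi-\tau-v)_+\|_1+\|(v-\psi-\tau)_+\|_1$. Then there is $w\in K$ with*
$$|Dw|(\Omega)\le|Dv|(\Omega)+d_\tau(v)/r+c(\sigma(r)+\tau),\qquad\|w-v\|_1\le d_\tau(v)+c(\sigma(r)+\tau).$$

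*Proof.* Let $a:=2\sigma(r)+\tau$. Adding constants to almost optimal functions in the definition of $\sigma$, we find $f_\pm$ with
$$\chi-a\le f_-\le\chi-\tau,\qquad\psi+\tau\le f_+\le\psi+a,\qquad\kappa_\Omega(f_-,r)+\kappa_\Omega(-f_+,r)\le\sigma(r).$$
By two applications of (5), $\tilde w:=(v\vee f_-)\wedge f_+$ satisfies both estimates. Moreover $|\tilde w|\le M$ and $\chi-a\le\tilde w\le\psi+a$. Take $w:=(\gamma\tilde w+am)/(\gamma+a)$. □

The next two lemmas describe the level sets of $u$, regarded as subsets of $\mathbb R^d$.

**Lemma 3.3.** *Let $x_0\in\Omega$ and $\ell>0$. There is a ball $B=B_\varrho(x_0)$ with $2\ell<\varrho<3\ell$ such that the sets $\Sigma(t):=\{x\in\Omega\cap B:u(x)>t\}$ satisfy, with $c$ depending on $\ell$,*
$$\int_{-M}^M\Big(h^{2/3}\big(1+P(\Sigma(t))\big)+[\kappa(\Sigma(t),\cdot)]_h\Big)\,\mathrm dt\le c[\sigma]_h.$$

*Proof.* We have $d_0(v)\le\|u-v\|_1$. Hence truncation at $\pm M$, Lemma 3.2 and the minimality of $u$ give
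$$|Du|(\Omega)\le|Dv|(\Omega)+\frac cr\|u-v\|_1+c\sigma(r)\qquad(v\in BV(\Omega),\ r\le1).\tag{9}$$
Since $\sigma(r)\ge r\wedge1$, it follows that $\kappa_\Omega(u,r)\le c\sigma(cr)$ for all $r>0$.

Next we estimate $L(r):=|Du|(\Gamma_r)$, where $\Gamma_r=\Gamma_r(\Omega)$. As $\Omega$ is Lipschitz, there is $\xi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $B_s(x+s\xi(x))\subset\Omega$ for all $x\in\Omega$ and all small $s>0$. It is obtained by gluing interior cone directions with a partition of unity, cf. [12].

Let $a,r>0$ be small. Choose a smooth cutoff $\phi$ with $|\nabla\phi|\le c/r$ that equals $1$ within distance $r/2$ of $\partial\Omega$ and vanishes at distance at least $r$. The maps
$$\Phi_t:=\mathrm{id}+t\,a\,r\,\phi\,\xi,\qquad0\le t\le1,\tag{10}$$
are diffeomorphisms of $\mathbb R^d$ with $|D\Phi_t-I|\le ca$. They map $\Omega$ into itself and agree with the identity to first order on $\Omega\setminus\Gamma_r$. Thus they map $\Gamma_r$ into itself. Also $\Phi_1(\Omega)\cap\Gamma_{ar}=\emptyset$. A change of variables, and integration along $t\mapsto\Phi_t(x)$, give
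$$|D(u\circ\Phi_1)|(\Omega)\le|Du|(\Omega)-L(ar)+caL(r),\qquad\|u\circ\Phi_1-u\|_1\le carL(r).$$
By (9), $L(ar)\le caL(r)+c\sigma(r)$ with $c$ independent of $a$. After increasing $c$, this holds for all $r>0$. Then (3) yields
$$[L]_h\le ca^{1/3}[L]_h+ca^{-2/3}[\sigma]_h.$$
Fixing $a$ small, we obtain $[L]_h\le c[\sigma]_h$.

Let $f:=(u+M)1_\Omega$. Then $|Df|(\mathbb R^d)\le c$, and Lemma 2.2 gives $[\kappa(f,\cdot)]_h\le c[\sigma]_h$. Apply the weak-type maximal inequality to the image of $|Df|$ under $x\mapsto|x-x_0|$. It provides $\varrho\in(2\ell,3\ell)$ with $|Df|(\Gamma_r(B))\le cr$ for all $r$. A second use of Lemma 2.2 shows $[\kappa(f1_B,\cdot)]_h\le c[\sigma]_h$. The claim follows from Lemma 2.3(ii), the coarea formula and $h^{2/3}\le[\sigma]_h$. □

**Lemma 3.4.** *Let $B$ be a ball, $t<\operatorname{ess\,inf}_{\Omega\cap B}\psi$, and $\Sigma:=\{x\in\Omega\cap B:u(x)>t\}$. There is $b=b(\Omega,\alpha,M)$ such that*
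$$P(A\cap\Sigma)\le P(A)+b\big(|A\setminus\Sigma|+s\big)\quad\text{for all }s>0\text{ and all measurable }A\subset\Omega^s.\tag{11}$$

*Proof.* Assume $P(A)<\infty$. Let $A':=A\cap\Omega\cap B$ and $y:=1\wedge((u-t)_+/\delta)$. For small $\delta>0$ the function $(u-\delta y)+\delta(y\vee1_{A'})$ lies in $K$. The coarea formula gives $|Du|=|D(u-\delta y)|+\delta|Dy|$. Minimality of $u$ and (1) therefore imply
$$|D(y\wedge1_{A'})|(\Omega)\le P(A';\Omega)+2\alpha M\int_{A'}(1-y)\,\mathrm dx.$$
Let $\delta\to0$ and add the traces on $\partial\Omega$, which are ordered. This gives $P(A\cap\Sigma)\le P(A')+2\alpha M|A\setminus\Sigma|$. Finally, Lemma 2.1 for the exterior trace of $1_A$ yields $P(A')\le P(A\cap\Omega)\le P(A)+cs$. □

## 4. One-sided approximation

In this section cores are taken in $\mathbb R^d$. By the isoperimetric inequality $\Sigma_\lambda$ is empty for small $\lambda$, and we set $\Sigma_0:=\emptyset$. We begin with an analogue for cores of the tube estimates of Heintze and Karcher [13].

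**Lemma 4.1.** *Let $\Sigma$ be bounded with finite perimeter, $0\le\lambda'<\lambda$, and $s>0$. Then $\Sigma_\lambda^s:=(\Sigma_\lambda)^s$ is a $\lambda$-set, and*
$$|\Sigma_\lambda^s\setminus\Sigma_\lambda|=\int_0^sP(\Sigma_\lambda^t)\,\mathrm dt,\qquad|\Sigma_\lambda^s\setminus\Sigma_{\lambda'}^s|\le e^{\lambda s}|\Sigma_\lambda\setminus\Sigma_{\lambda'}|.$$
*Every bounded set $G\supset\Sigma_{\lambda'}^s$ of finite perimeter satisfies*
$$P(G\cup\Sigma_\lambda^s)\le P(G)+e^{\lambda s}\big(P(\Sigma_\lambda)-P(\Sigma_{\lambda'})\big).\tag{12}$$

*Proof.* Up to a null set, $\Sigma_\lambda^s$ is the union of the translates $\Sigma_\lambda+y$ with $y\in\mathbb Q^d$, $|y|<s$. By (5), (6) and lower semicontinuity it is a $\lambda$-set.

Lemma 2.3(iii) and Lebesgue's density theorem show that $|\operatorname{spt}\Sigma_\lambda\setminus\Sigma_\lambda|=0$. The volume identity is thus the coarea formula for the distance function. Consequently $V(s):=|\Sigma_\lambda^s\setminus\Sigma^s_{\lambda'}|$ satisfies
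$$V'=P(\Sigma_\lambda^s)-P(\Sigma_{\lambda'}^s)\le\lambda V,$$
and Gronwall's lemma gives the volume bound.

For (12) we may assume $\lambda'>0$. Then (5), the volume bound and Lemma 2.3(i) give (12) with the additional factor $\lambda/\lambda'$ in the last term. Apply this successively along a geometric subdivision of $[\lambda',\lambda]$ into $n$ parts. The factor becomes $(\lambda/\lambda')^{1/n}$, which tends to one. □

The next lemma shows that interpolation increases the total variation only to second order. It uses the inequality $|p|\le Z/2+|p|^2/(2Z)$, which also underlies the Heron methods in [6].

**Lemma 4.2.** *For $k=0,\dots,N$ let $\varepsilon_k\in[h,1]$ and let $\mu_k\geq0$ be finite measures on $\mathbb R^d$. Put*
$$J_k(x):=\varepsilon_k^{-d-2}\int e^{-|x-y|/\varepsilon_k}\,\mathrm d\mu_k(y),\qquad J:=\sum_kJ_k,\qquad Q:=\sum_k\frac{h^2}{\varepsilon_k^2}\mu_k(\mathbb R^d).$$
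*Suppose that $v,W$ are smooth near $\overline\Omega$ and satisfy, in $\overline\Omega$,*
$$|\nabla v|\le W,\qquad|D^2v|+|\nabla W|\le c\sqrt{WJ},\qquad|D^2v|\le c\sum_k\varepsilon_kJ_k.\tag{13}$$
*Then $\|\mathcal I_hv-v\|_{L^1(\Omega)}\le cQ$, and every Lipschitz function $0\le\eta\le1$ satisfies*
$$\int_\Omega\eta|\nabla\mathcal I_hv|\le\int_\Omega\eta W+c(1+\|\nabla\eta\|_\infty)Q.$$
*The constants do not depend on $N$.*

*Proof.* We may assume $J>0$, since otherwise $v$ is affine. Let $Z:=W+h^2J$. We have $|\nabla J_k|\le J_k/h$ and $|\nabla Z|\le c\sqrt{ZJ}\le cZ/h$. Thus $Z$ and $J_k$ vary by at most a fixed factor on each element. By (4), the error $e_h:=\mathcal I_hv-v$ satisfies, pointwise,
$$|e_h|+h|\nabla e_h|\le ch^2\sqrt{ZJ},\qquad|e_h|\le ch^2\sum_k\varepsilon_kJ_k.$$
Since $\int_{\partial\Omega}e^{-|x-y|/\varepsilon}\,\mathrm d\mathcal H^{d-1}(x)\le c\varepsilon^{d-1}$, we obtain
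$$h^2\int_\Omega J+\int_\Omega|e_h|+\int_{\partial\Omega}|e_h|\le cQ.$$
The field $q:=\nabla v/Z$ satisfies $|q|\le1$ and $|\operatorname{div}q|\le c\sqrt{J/Z}$. Hence $|e_h\operatorname{div}q|\le ch^2J$. Moreover,
$$|\nabla\mathcal I_hv|\le\frac Z2+\frac{|\nabla v+\nabla e_h|^2}{2Z}\le Z+q\cdot\nabla e_h+ch^2J.$$
Multiply by $\eta$, integrate over $\Omega$, and integrate the term $\eta q\cdot\nabla e_h$ by parts. □

**Proposition 4.3.** *Let $\Sigma\subset\Omega$ have finite perimeter and satisfy (11). Let $\theta>0$ and*
$$R:=h^{2/3}(1+P(\Sigma))+[\kappa(\Sigma,\cdot)]_h.$$
*There is $v_h\in\mathcal S^1(\mathcal T_h)$ with $0\le v_h\le1$ such that $v_h(z)=1$ at every node $z$ with $|\Sigma\cap B_{2h}(z)|\ge\theta h^d$, and*
$$\|v_h-1_\Sigma\|_{L^1(\Omega)}\le cR,\qquad\int_\Omega\eta|\nabla v_h|\le\int_\Omega\eta|D1_\Sigma|+cR$$
*for every Lipschitz function $\eta:\mathbb R^d\to[0,1]$. The constant depends only on $\Omega$, the shape regularity, $b$, $\theta$ and $\|\nabla\eta\|_\infty$.*

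*Proof. Step 1: Construction.* Let
$$\varepsilon_k:=10^{-k}h^{2/3},\qquad\lambda_k:=10^{3k},\qquad\delta_k:=\lambda_k\varepsilon_k=(h/\varepsilon_k)^2=(h\lambda_k)^{2/3}.$$
Indices run from $0$ to the largest $N$ with $\varepsilon_N\ge h$. Thus $\delta_k\le1$ and $10^{-3}<h\lambda_N\le1$. Put $F_k:=\Sigma_{\lambda_k}$, $F_{-1}:=\emptyset$ and $\Delta_k:=P(F_k)-P(F_{k-1})\ge0$.

By minimality $P(F_k)\le P(\Sigma)$. Lemma 2.3(i) gives $\Delta_k\le c\kappa(\Sigma,2/\lambda_{k-1})$ for $k\ge1$, and $|\Sigma\setminus F_N|\le ch\,\kappa(\Sigma,2/\lambda_N)$. Comparing with the integral in $[\,\cdot\,]_h$ over the disjoint intervals $(2/\lambda_k,4/\lambda_k)$, we find
$$\sum_k\delta_k\Delta_k+h^{-1}|\Sigma\setminus F_N|+\kappa(\Sigma,h)\le cR.\tag{14}$$
For $0<s\le4\varepsilon_k$, repeated use of (12) gives $P(F_k^s)\le\sum_{j\le k}e^{\lambda_js}\Delta_j$. Hence
$$P(F_k^s)\le P(F_k)+cs\sum_{j\le k}\lambda_j\Delta_j,\qquad|F_k^s\setminus F_k|\le csP(F_k).\tag{15}$$

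Fix an even mollifier $\rho$ that is the square of a function in $C_c^\infty(B_1)$, so that $|\nabla\rho|\le c\sqrt\rho$. With $\rho_k:=\varepsilon_k^{-d}\rho(\cdot/\varepsilon_k)$ define
$$A_k:=F_k^{3\varepsilon_k},\qquad a_k:=1-\rho_k*1_{A_k},\qquad w_k:=\rho_k*|D1_{A_k}|,\qquad\pi_k:=\prod_{j\ne k}a_j,$$
$$v:=1-\prod_ka_k,\qquad W_k:=\pi_kw_k,\qquad W:=\sum_kW_k.$$
Then $|\nabla v|\le W$ and $|\nabla v|\le c/h$. The functions $a_k$ and $w_k$ vanish in $F_k^{2\varepsilon_k}$. Thus $v=1$ in $F_N^{2h}$, while $v=0$ outside $\bigcup_kF_k^{4\varepsilon_k}\subset\Omega^{4\varepsilon_0}$. By (14) and (15),
$$\|v-1_\Sigma\|_{L^1(\mathbb R^d)}\le cR.\tag{16}$$

*Step 2: The mass of $W$.* Let $Y_k$ be independent random vectors with densities $\rho_k$, and let $G:=\bigcup_k(A_k+Y_k)$. Since $A_{k-1}+Y_{k-1}\supset F_{k-1}^{3\varepsilon_k}+Y_k$, we may add the sets one at a time and apply (12) to translates. This gives $P(G)\le\sum_ke^{3\delta_k}\Delta_k$.

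Let $S_k$ be the set of points where $A_k+Y_k$ has density $1/2$ and all other $A_j+Y_j$ have density $0$. These sets are disjoint, and $G$ has density $1/2$ on them. For every fixed $x$, the probability that $A_j+Y_j$ has density $0$ at $x$ is $a_j(x)$. By independence, the expectation of $\mathcal H^{d-1}(S_k)$ is $\int W_k$. Therefore
$$\int_{\mathbb R^d}W\le\sum_ke^{3\delta_k}\Delta_k\le P(F_N)+cR.\tag{17}$$

*Step 3: The boundary that coarser scales leave uncovered.* Let $\mu_k$ be the restriction of $|D1_{A_k}|$ to the complement of $F_{k-1}^{6\varepsilon_k}$. We claim that
$$\lambda_k\mu_k(\mathbb R^d)\le c\Big(1+\sum_{j\le k}\lambda_j\Delta_j\Big).\tag{18}$$
For $k=0$ this follows from (15). For $k\ge1$ write $\varepsilon=\varepsilon_k$, $F=F_{k-1}$ and $H:=A_k\cap F^{6\varepsilon}\setminus F^{5\varepsilon}$. Apply (7) to the $\lambda_k$-set $A_k$, with comparison function $0$ and a cutoff that vanishes on $F^{5\varepsilon}$ and equals $1$ outside $F^{6\varepsilon}$. With Lemmas 4.1 and 2.3(i) we get
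$$\mu_k(\mathbb R^d)\le|H|/\varepsilon+\lambda_k|A_k\setminus F^{3\varepsilon}|\le|H|/\varepsilon+c\Delta_k.$$
For $y\in H$ we have $B_{4\varepsilon}(y)\subset F^{10\varepsilon}\setminus F$. By Lemma 2.3(iii), also $|F_k\cap B_{4\varepsilon}(y)|\ge\varepsilon^d/c$. Integration over $y$ shows $|H|\le c|\Sigma\cap F^{10\varepsilon}\setminus F|$. The minimality of $F$, (11) and (15) give
$$\begin{aligned}\lambda_{k-1}|\Sigma\cap F^{10\varepsilon}\setminus F|&\le P(\Sigma\cap F^{10\varepsilon})-P(F)\\&\le P(F^{10\varepsilon})-P(F)+b\big(|F^{10\varepsilon}\setminus F|+10\varepsilon\big)\le c\varepsilon\Big(1+\sum_{j<k}\lambda_j\Delta_j\Big).\end{aligned}$$
This proves (18). Multiplying by $\varepsilon_k$ and summing the geometric series, we obtain
$$Q=\sum_k\delta_k\mu_k(\mathbb R^d)\le c\Big(\varepsilon_0+\sum_j\delta_j\Delta_j\Big)\le cR.\tag{19}$$

*Step 4: Verification of (13).* Let $n_k(x):=\varepsilon_k^{-d}|D1_{A_k}|(B_{\varepsilon_k}(x))$. Then
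$$|\nabla a_k|\le w_k\le cn_k\le\frac c{\varepsilon_k},\qquad|D^2a_k|+|\nabla w_k|\le\frac c{\varepsilon_k}\sqrt{w_kn_k},\qquad|\nabla a_k|^2\le\frac c{\varepsilon_k}a_kn_k.\tag{20}$$
The bound for $n_k$ follows from (7) with comparison function $0$, because $\lambda_k\le1/\varepsilon_k$. The second estimate is the Cauchy–Schwarz inequality.

The third estimate follows from the first where $a_k(x)>1/2$. Otherwise let $t$ be the volume fraction of $A_k^c$ in $B_{\varepsilon_k}(x)$. Then $1/2\le1-a_k\le c(1-t)$, and the Poincaré inequality $t(1-t)\le c\varepsilon_kn_k$ gives $t\le c\varepsilon_kn_k$. It remains to note that $|\nabla a_k|^2\le c\varepsilon_k^{-2}a_kt$ by Cauchy–Schwarz.

With $\pi_{jk}:=\prod_{i\ne j,k}a_i$, the product rule gives
$$|D^2v|+|\nabla W|\le c\sum_k\frac{\pi_k}{\varepsilon_k}\sqrt{w_kn_k}+c\sum_{j\ne k}\pi_{jk}w_k|\nabla a_j|.$$
Let $l:=k$ in the first sum and $l:=j\vee k$ in the second. If $l\ge1$, the corresponding term contains a factor $a_{l-1}$, $w_{l-1}$ or $|\nabla a_{l-1}|$. It therefore vanishes in $F_{l-1}^{20\varepsilon_l}$. Outside that set, and everywhere if $l=0$, we have $n_l\le c\varepsilon_l^2J_l$.

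By (20), the terms of the first sum are thus bounded both by $c\sqrt{W_kJ_k}$ and by $c\varepsilon_kJ_k$. Where they are nonzero, the terms of the second sum satisfy
$$\pi_{jk}w_k|\nabla a_j|\le c\sqrt{W_kn_jn_k/\varepsilon_j}\le c\,10^{-|j-k|/2}\sqrt{W_kJ_l},$$
$$\pi_{jk}w_k|\nabla a_j|\le cn_jn_k\le c\,10^{-|j-k|}\varepsilon_lJ_l.$$
Summation and the Cauchy–Schwarz inequality give (13), with constants independent of $N$.

*Step 5: Localization.* The function $w:=(1-\eta)v+\eta1_\Sigma$ lies between the indicator functions of $F_N$ and $\Omega^{4\varepsilon_0}$. For $0<t<1$, minimality gives $P(F_N)\le P(\{w>t\}\cap\Sigma)$. Hence (11), the coarea formula, (2) and (16) yield
$$P(F_N)\le|Dw|(\mathbb R^d)+cR\le\int_{\mathbb R^d}(1-\eta)W+\int_{\overline\Omega}\eta|D1_\Sigma|+cR.$$
Together with (17), this shows $\int_{\mathbb R^d}\eta W\le\int_{\overline\Omega}\eta|D1_\Sigma|+cR$.

To remove the contribution of $\partial\Omega$, apply (7) to $1_\Sigma$ with $\phi=1-v$, comparison function $0$ and $r=h$. This gives
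$$\int_{\mathbb R^d}(1-v)|D1_\Sigma|\le ch^{-1}|\Sigma\setminus F_N|+\kappa(\Sigma,h)\le cR.$$
Lemma 2.1 for $\eta v$ in the exterior of $\Omega$, and (16), then give
$$\int_{\partial\Omega}\eta|D1_\Sigma|\le\int_{\partial\Omega}\eta v\,\mathrm d\mathcal H^{d-1}+cR\le\int_{\mathbb R^d\setminus\Omega}\eta W+cR.$$
Thus $\int_\Omega\eta W\le\int_\Omega\eta|D1_\Sigma|+cR$. By Lemma 4.2, (16) and (19), the function $\mathcal I_hv$ satisfies both asserted estimates.

*Step 6: Nodal values.* Fix a Lipschitz function $\zeta$ with $1_{B_2}\le\zeta\le1_{B_3}$, and set
$$p:=1\wedge\big(\theta^{-1}h^{-d}\zeta(\cdot/h)*1_{\Sigma\setminus F_N}\big),\qquad v_h:=\mathcal I_h\big(v+(1-v)p\big).$$
Suppose $|\Sigma\cap B_{2h}(z)|\ge\theta h^d$. If $|F_N\cap B_{2h}(z)|>0$, then $v(z)=1$. Otherwise $p(z)=1$. In both cases $v_h(z)=1$.

On an element containing $x$, the functions $(1-v)p$ and $h|\nabla((1-v)p)|$ are bounded by $ch^{-d}|B_{4h}(x)\cap\Sigma\setminus F_N|$. By (4) and (14), the $W^{1,1}$-norm of $\mathcal I_h((1-v)p)$ is at most $ch^{-1}|\Sigma\setminus F_N|\le cR$. □

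## 5. Finite element discretization

Fix $0<\theta\le\theta_\Omega$. The *local quantile* $\mathcal Q_h\chi\in\mathcal S^1(\mathcal T_h)$ has the nodal values
$$\mathcal Q_h\chi(z):=\sup\big\{t:\ |\{x\in\Omega\cap B_{2h}(z):\chi(x)>t\}|\ge\theta h^d\big\}.$$
Lemma 2.3(iii) with $A=U=\Omega$ shows that $|\mathcal Q_h\chi|\le M$. We call $\chi_h\in\mathcal S^1(\mathcal T_h)$ *$\tau$-consistent* with $\chi$ if
$$|\chi_h|\le M,\qquad\chi_h\le\mathcal Q_h\chi+\tau,\qquad\|(\chi-\tau-\chi_h)_+\|_1\le h\tau.$$

**Lemma 5.1.** *The following functions are $\tau$-consistent with $\chi$:*

*(i) $\mathcal Q_h\chi$, with $\tau=2\sigma(2h)$;*

*(ii) $\mathcal I_h\chi$, with $\tau=\omega(2h)$, if $\chi$ has modulus of continuity $\omega$ on $\overline\Omega$;*

*(iii) the function $\chi_h\ge\chi$ with nodal values $\operatorname{ess\,sup}_{\Omega\cap B_h(z)}\chi$, with $\tau=\omega(h)$, if $\chi$ is piecewise $\omega$-continuous and $\theta\le\theta_D$ for all pieces $D$.*

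*Proof.* (i) Choose $f$ with $\chi-\tau\le f\le\chi$ and $\kappa_\Omega(f,2h)\le\sigma(2h)$. After adding a constant to $f$ and $\chi$, we may assume $f\ge0$. Let $F(t)$ be the core of $\{f>t\}$ for $U=\Omega$ and $\lambda=1/h$. If $z$ is a vertex of an element meeting $\operatorname{spt}F(t)$, then $|F(t)\cap B_{2h}(z)|\ge\theta h^d$ by Lemma 2.3(iii). Hence $\mathcal Q_h\chi\ge t$ on $F(t)$. Lemma 2.3(i) and (ii) give
$$\|(f-\mathcal Q_h\chi)_+\|_1\le\int_0^\infty|\{f>t\}\setminus F(t)|\,\mathrm dt\le2h\,\kappa_\Omega(f,2h)\le h\tau.$$

Part (ii) is immediate. For (iii), let $x\in D\cap B_h(z)$. Then $\chi\ge\chi(x)-\omega(h)$ on $D\cap B_h(x)$, a subset of $B_{2h}(z)$ of volume at least $\theta h^d$. □

Given discrete obstacles, we let $u_h$ be the minimizer of $E$ in
$$K_h:=\{v_h\in\mathcal S^1(\mathcal T_h):\chi_h\le v_h\le\psi_h\}.$$

**Theorem 5.2** (Error estimate)**.** *Assume (S). Let $\chi_h$ and $-\psi_h$ be $\tau$-consistent with $\chi$ and $-\psi$, where $0\le\tau\le\gamma$. For $h\le h_0$ the set $K_h$ is nonempty and*
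$$\|u-u_h\|^2+|E(u_h)-E(u)|\le c\big([\sigma]_h+\tau\big).$$
*The constants $c,h_0>0$ depend only on $\Omega$, the shape regularity, $\alpha$, $M$, $\theta$, $\gamma$ and $\operatorname{Lip}(m)$.*

*Proof. Step 1: Local approximations.* Fix $\ell\in(0,1]$ with $3\ell\operatorname{Lip}(m)\le\gamma$, and let $h_0:=\ell/2$. Choose finitely many points $x_i\in\Omega$ and functions $\eta_i\in C_c^\infty(B_\ell(x_i);[0,1])$ that sum to one on $\overline\Omega$. The numbers $m_i:=m(x_i)$ satisfy $\chi+\gamma\le m_i\le\psi-\gamma$ in $\Omega\cap B_{3\ell}(x_i)$.

For fixed $i$, consider the sets $\Sigma(t)$ of Lemma 3.3 with $x_0=x_i$. By Lemma 3.4, Proposition 4.3 applies for a.e. $t<m_i$ and yields functions $v_{h,t}$. The sets $\Sigma(t)$, $F_k$ and $A_k$ are monotone in $t$, so the nodal values of $v_{h,t}$ are measurable in $t$. Define
$$v_i^-:=-M+\int_{-M}^{m_i}v_{h,t}\,\mathrm dt.$$
Let $z\in B_\ell(x_i)$ be a node. Then $\mathcal Q_h\chi(z)\le m_i-\gamma$. Since $u\ge\chi$, we have $v_{h,t}(z)=1$ for $t<\mathcal Q_h\chi(z)$. Thus $\mathcal Q_h\chi(z)\le v_i^-(z)\le m_i$.

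The same construction for $-u$, followed by a change of sign, gives $v_i^+$ with $m_i\le v_i^+(z)\le-\mathcal Q_h(-\psi)(z)$. The function $v_i:=v_i^-+v_i^+-m_i$ lies between $v_i^-$ and $v_i^+$, and $|v_i|\le M$. Proposition 4.3, Lemma 3.3 and the coarea formula give
$$\|v_i-u\|_{L^1(\Omega\cap B_\ell(x_i))}\le c[\sigma]_h,\qquad\int_\Omega\eta_i|\nabla v_i|\le\int_\Omega\eta_i|Du|+c[\sigma]_h.$$
The choice $\eta=1$ also gives $\|\nabla v_i\|_1\le c$.

*Step 2: Upper bound.* Let $w:=\sum_i\eta_iv_i$. Since $\nabla w=\sum_i\eta_i\nabla v_i+\sum_i(v_i-u)\nabla\eta_i$, we have
$$\|w-u\|_1\le c[\sigma]_h,\qquad\|\nabla w\|_1\le|Du|(\Omega)+c[\sigma]_h.$$
On each element $|D^2w|\le c\sum_i(1+|\nabla v_i|)$, so $\|w-\mathcal I_hw\|_{W^{1,1}(\Omega)}\le ch$. Set
$$w_h:=\Big(1-\frac\tau\gamma\Big)\mathcal I_hw+\frac\tau\gamma\,\mathcal I_h\sum_i\eta_im_i.$$
At every node $w_h\ge\mathcal Q_h\chi+\tau\ge\chi_h$, and likewise $w_h\le\psi_h$. Hence $w_h\in K_h$ and
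$$E(u_h)\le E(w_h)\le E(u)+c([\sigma]_h+\tau).$$

*Step 3: Lower bound.* Consistency gives $|u_h|\le M$ and $d_\tau(u_h)\le2h\tau$. Lemma 3.2 with $r=h$ provides $\tilde u\in K$ with
$$\|\tilde u-u_h\|_1\le c(\sigma(h)+\tau),\qquad E(u)\le E(\tilde u)\le E(u_h)+c(\sigma(h)+\tau).$$
This proves the energy estimate. The $L^2$-estimate follows from (8) for $\tilde u$ and from $\|\tilde u-u_h\|^2\le2M\|\tilde u-u_h\|_1$. □

**Corollary 5.3.** *Assume (S), and let $h$ be sufficiently small.*

*(i) If $\chi,\psi\in BV(\Omega)$, the quantile obstacles $\chi_h=\mathcal Q_h\chi$ and $\psi_h=-\mathcal Q_h(-\psi)$ give*
$$\|u-u_h\|^2+|E(u_h)-E(u)|\le c[\sigma]_h\to0\qquad(h\to0).$$

*(ii) If $\chi,\psi$ are piecewise $\beta$-Hölder continuous on regular pieces, then*
$$\|u-u_h\|^2+|E(u_h)-E(u)|\le c\begin{cases}h^\beta,&0<\beta<2/3,\\h^{2/3}|\log h|,&\beta=2/3,\\h^{2/3},&2/3<\beta\le1.\end{cases}$$
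*This holds for the quantile obstacles and for the minimizer of $E$ in $K\cap\mathcal S^1(\mathcal T_h)$. If $\chi,\psi\in C^{0,\beta}(\overline\Omega)$, it also holds for the nodally interpolated obstacles.*

*Proof.* Combine Theorem 5.2 with Proposition 3.1, Lemma 5.1 and (3). For the minimizer in $K\cap\mathcal S^1(\mathcal T_h)$, note that the obstacles of Lemma 5.1(iii) give $K_h\subset K$, and use (8). □

The obstacles admitted in [6, Prop. 4.1] may touch, so (S) can fail. For them a single mollification suffices.

**Proposition 5.4.** *Let $\chi\le\psi$ be continuous and piecewise affine on a fixed triangulation $\mathcal T_0$, and assume $\chi,\psi\in\mathcal S^1(\mathcal T_h)$. Then the minimizer $u_h$ of $E$ in $K\cap\mathcal S^1(\mathcal T_h)$ satisfies*
$$\frac\alpha2\|u-u_h\|^2\le E(u_h)-E(u)\le ch^{2/3}.$$

*Proof.* We use the notation from the proof of Lemma 3.3. For small $r$, the function $v:=u\circ(\mathrm{id}+r\xi)$ satisfies
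$$|Dv|(\Omega)\le|Du|(\Omega)-L(r)+cr,\qquad\|v-u\|_1\le cr,\qquad\chi-cr\le v\le\psi+cr.$$
Integrate by parts on each $T\in\mathcal T_0$ against the constant direction of $\nabla\chi$. This gives $|D\chi|(\Omega)\le|Dy|(\Omega)+c\|\chi-y\|_\infty$ for $y\in BV(\Omega)$, and the same holds for $\psi$. By (1), passing from $v$ to $(v\vee\chi)\wedge\psi\in K$ therefore increases the energy by at most $cr$. Minimality of $u$ yields $L(r)\le cr$.

We may assume that $\varepsilon:=h^{2/3}$ is small. Take $\Phi_1$ from (10) with $a$ small and fixed and $ar=4\varepsilon$. It maps $\Omega^{2\varepsilon}$ into $\Omega$, and $\hat u:=u\circ\Phi_1$ satisfies
$$|D\hat u|(\Omega^{2\varepsilon})\le|Du|(\Omega)+cL(r)\le|Du|(\Omega)+c\varepsilon.$$
Now let $v:=\rho_0*\hat u$ and $W:=\rho_0*|D\hat u|$, with $\rho_0$ as in Proposition 4.3. By Cauchy–Schwarz, (13) holds with $N=0$ and $\mu_0=|D\hat u|$. Lemma 4.2 gives $E(\mathcal I_hv)\le E(u)+c\varepsilon$.

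It remains to restore the constraints. Let $\bar m:=(\chi+\psi)/2$ and $q:=(\psi-\chi)/2$. Since $|\hat u-\bar m(x)|\le q(x)+c_1\varepsilon$ in $B_\varepsilon(x)$, we have
$$|v-\bar m|\le q+c_1\varepsilon,\qquad|\nabla v|\le c(q+\varepsilon)/\varepsilon.$$
At distance at least $c_2\varepsilon$ from all faces of $\mathcal T_0$ we even have $|v-\bar m|\le q$, because $\rho$ is even. Let $\phi$ be a cutoff with $|\nabla\phi|\le c/\varepsilon$ that equals $1$ up to this distance and $0$ beyond twice this distance. Put
$$y:=\phi\,\frac{c_1\varepsilon}{q+c_1\varepsilon}\,(\bar m-v).$$
Then $\chi\le v+y\le\psi$, $|y|\le c_1\varepsilon$ and $|\nabla y|\le c$. The elements meeting the support of $y$ have total volume at most $c\varepsilon$. Hence $\mathcal I_h(v+y)\in K$ has energy at most $E(u)+c\varepsilon$, and (8) concludes the proof. □

## 6. Optimality of the rates

We let $\Omega=(-1,1)\times(0,1)$, $\alpha=1$ and $\psi=2$. For $n$ a power of two, place nodes on the lines $x_2=j/n$, at $x_1\in\mathbb Z/n$ for even $j$ and at $x_1\in(\mathbb Z+\frac12)/n\cup\{\pm1\}$ for odd $j$. Divide each strip into isosceles triangles and two right triangles at its ends. Then $h\sim1/n$, and the interior edges have directions $(1,0)$ and $(1,\pm2)$.

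**Example 6.1** (The energy error $h^\beta$)**.** Let $g=-1/2$ and $\chi=-|x_1-1/3|^\beta$. Every $v\in K$ has nonnegative essential supremum on almost every horizontal line. Hence $\int_\Omega v\ge-2|Dv|(\Omega)$, which implies $u=0$.

All nodes have distance at least $1/(6n)$ from $\{x_1=1/3\}$. For the nodally interpolated obstacles, the constant $-t$ with $t=(6n)^{-\beta}$ is therefore admissible. For small $h$ we get
$$E(u)-E(u_h)\ge t-t^2\ge h^\beta/c.$$

In the remaining examples $u^0:=\operatorname{sign}x_1$ and $g=2u^0$. Integration by parts gives
$$E(v)=3+X(v)+\tfrac12\|v-u^0\|^2,\qquad X(v):=|Dv|(\Omega)-\int_\Omega(1-|x_1|)\,D_1v.$$
Here $X\ge0$ and $X(u^0)=0$, so $u^0$ is the minimizer for the obstacle $\chi^0=-2$. The polar decomposition of $Dv$ and the Cauchy–Schwarz inequality show that
$$(D_1v)_-(\Omega)\le X(v),\qquad|D_2v|(\Omega)^2\le2X(v)\,|Dv|(\Omega).\tag{21}$$

**Example 6.2** (The $L^2$-error $h^{1/3}$)**.** As in [9], we consider a straight edge that is not aligned with the mesh. For $\chi=\chi^0$, Corollary 5.3 gives $X(u_h)\le ch^{2/3}$. Thus $\|\partial_2u_h\|_1\le ch^{1/3}$ by (21).

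Tangential derivatives are continuous across interior edges, so each jump of $\partial_1u_h$ is at most twice that of $\partial_2u_h$ in modulus. Summation over the edges gives
$$|D\partial_1u_h|(\Omega)\le ch^{-1}\|\partial_2u_h\|_1\le c_0h^{-2/3}.$$
For $t\le1/2$, the centered second difference of $u^0$ with step $t$ in direction $x_1$ equals $-2$ on $(0,t)\times(0,1)$. That of $u_h$ has $L^1$-norm at most $t^2|D\partial_1u_h|(\Omega)$ there. Hence
$$2t\le c_0t^2h^{-2/3}+4t^{1/2}\|u^0-u_h\|.$$
The choice $t=h^{2/3}/c_0$ gives $\|u^0-u_h\|\ge h^{1/3}/c$. By (8), the energy error is at least $h^{2/3}/c$.

**Example 6.3** (The $L^2$-error $h^{\beta/2}$)**.** Let $0<\beta<2/3$ and let $h$ be small. Put $a:=h^\beta$, $\varrho:=\sqrt\theta\,h/2$ and $k:=\lceil20a/\varrho\rceil$. Let $\chi^1=1$ on the $k$ discs of radius $\varrho$ centered at $(-a,(j-\frac12)/k)$, $j=1,\dots,k$, and $\chi^1=-2$ elsewhere. Then (S) holds with $m=3/2$ and $\gamma=1/4$.

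By the divergence theorem each disc is a $(2/\varrho)$-set. Hence $\kappa_\Omega(\chi^1,r)=0$ for $r\le\varrho/2$, while $\kappa_\Omega(\chi^1,r)\le|D\chi^1|(\Omega)\le ca$ for all $r$. Thus $\sigma(r)\le cr^\beta$ uniformly in $h$. A ball of radius $2h$ meets at most one disc, so $\mathcal Q_h\chi^1=\mathcal Q_h\chi^0$. The two problems therefore have the same discrete solution $u_h$.

Let $u^1$ be the minimizer for $\chi^1$. Comparison with $\operatorname{sign}(x_1+2a)$ gives $X(u^1)\le8a$. The projection $Y$ of the discs onto the $x_2$-axis has length at least $40a$. By the first inequality in (21), the mean of $u^1$ over $(-a,0)\times Y$ is at least $4/5$. Its mean over $(-a,0)\times(0,1)$ differs from this by at most
$$\frac1{ak}|D_2u^1|(\Omega)\le ch^{1-3\beta/2},$$
and is thus nonnegative for small $h$. Since $u^0=-1$ there, $\|u^1-u^0\|^2\ge a$ and $E(u^1)-E(u^0)\ge a/2$. Consequently
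$$\max_{i=0,1}\|u^i-u_h\|^2\ge h^\beta/4,\qquad\max_{i=0,1}|E(u^i)-E(u_h)|\ge h^\beta/4.$$

**Remark 6.4.** By Examples 6.2 and 6.3, the exponent $\min\{\beta,2/3\}$ is optimal for both error quantities as a bound that is uniform over obstacles with $\sigma(r)\le cr^\beta$. The obstacle in Example 6.3 is discontinuous and depends on $h$. We have not determined whether the $L^2$-rate $\beta/2$ is optimal for Hölder continuous obstacles with $\beta<2/3$, or whether the logarithm at $\beta=2/3$ is needed.
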